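# The Exact Resolution of the Conditional Loss for Deep Euler Generators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Conditional Euler Generator (CEGEN) of Remlinger, Mikael and Elie matches the mean and covariance of the next state, given the cell that contains the current state. With time step $h$, cell size $\delta$ and loss level $\varepsilon$, their drift bound is of order $(\varepsilon+\delta)/h$, which is informative only when $\delta\ll h$. For bounded, Lipschitz, uniformly elliptic coefficients in any dimension, we prove that the worst drift error on compact sets has exact order
$$\frac{\varepsilon}{h}+\delta+\min\Big\{\frac{\delta^4}{h^2},\Big(\frac{\delta^4}{h}\Big)^{1/3}\Big\}$$
whenever $\varepsilon\le h$ and $\delta\le\sqrt h/\log^3(1/h)$. The volatility error has exact order $\varepsilon/\sqrt h+\delta$, without any trace condition. We also find the threshold for consistency: a zero loss identifies the drift in the limit if and only if $\delta=o(\sqrt h)$.

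## 1 Introduction

Simulated time series are used to price, hedge and measure risk, so a learned simulator should reproduce the dynamics of its data. Remlinger, Mikael and Elie (2021) proposed an Euler scheme whose drift and volatility are neural networks. It is trained by cutting the state space into cells and comparing, cell by cell, the laws of the next real and generated states.

Their Proposition 4.1 states that a loss of at most $\varepsilon$ on each cell bounds the drift error by $(\varepsilon+\delta)/h+2K\delta$, where $K$ is a Lipschitz constant. It also states a volatility bound of order $\varepsilon/\sqrt h+\delta$, under an equal-trace condition when $d>1$. The term $\delta/h$ calls for cells far smaller than one increment of the process, and such cells hold few observations.

This paper determines how large the cells can be. Our main observation is that the loss at earlier dates forces the two processes to have almost the same distribution inside each cell. The leading error then cancels.

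**Main Contributions:**

- We obtain matching upper and lower bounds for the drift error. There are three regimes, separated by $\delta=h^{2/3}$ and $\delta=h^{5/8}$. At $\delta=h^{2/3}$ and zero loss, the error is of order $h^{2/3}$, while the earlier bound is of order $h^{-1/3}$.
- We show that $\delta=o(\sqrt h)$ is necessary and sufficient for recovering the drift. Beyond this scale we construct generators with exactly zero loss and a drift error of order one.
- We obtain the optimal volatility bound in every dimension, with no trace condition. We also show that the earlier volatility bound needs additional hypotheses.

## 2 Related works

Estimating coefficients by binned conditional moments is classical (Siegert, Friedrich and Peinke, 1998). The closest calculation we know is due to Chen and Timofeyev (2020, Section 4.3). For a smooth scalar diffusion with stationary density $p$, they show that measuring the next state from the cell centre biases the drift estimate by $(\delta^2/12h)\,p'/p$. They deduce that this estimator needs $\delta^2/h\to0$. Their expansion concerns one process, and it suggests an error $\delta^2/h$ for CEGEN. Our rate is of smaller order whenever $h\ll\delta\le\sqrt h/\log^3(1/h)$, and it needs only Lipschitz coefficients.

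Xia, Li, Shen and Chou (2024) bound Wasserstein distances between diffusions by their coefficient errors, which is the reverse direction to ours.

Our proofs use the discrete parametrix method of Konakov and Mammen (2002) and the Gaussian bounds of Lemaire and Menozzi (2010). Konakov, Kozhina and Menozzi (2017) used that method to control perturbed densities by the size of the perturbation. Here we must also exploit cancellation inside cells. Li, Wang and Wang (2024) estimate logarithmic derivatives of Euler densities for smoother coefficients. Our use of Poisson summation follows the classical treatment of Sheppard's corrections for grouped data.

## 3 Problem formulation

**Euler representation.** Let $h=T/N$, $t_i=ih$ and $L=\log(1/h)$. As in the analysis of Remlinger et al., the data follow an Euler scheme in $\mathbb R^d$:
$$X_{i+1}=X_i+h\,b_X(t_i,X_i)+\sqrt h\,\sigma_X(t_i,X_i)\,\xi_i,\qquad X_0=0,$$
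with independent standard Gaussian $\xi_i$. The generator $Y$ has the same form and starting point, with coefficients $b_Y,\sigma_Y$. The law depends on $\sigma$ only through $a=\sigma\sigma^\top$, so we take $\sigma=a^{1/2}$.

Fix $K\ge2$. Coefficients are *admissible* if, at every date, $b$ and $a$ are $K$-Lipschitz in space, $|b|\le K$, and $K^{-1}\mathrm{Id}\le a\le K\,\mathrm{Id}$. No regularity in time is required.

**Conditional loss.** The cells are the cubes $I=c_I+Q$, where $Q=[-\delta/2,\delta/2)^d$ and $c_I$ runs over a translate of $\delta\mathbb Z^d$. For laws with means $m,m'$ and covariances $S,S'$, CEGEN uses
$$\mathcal W^2=|m-m'|^2+\mathcal B^2(S,S'),\qquad \mathcal B(S,S')=\min_{O\text{ orthogonal}}|S^{1/2}-S'^{1/2}O|. \tag{1}$$
Here $|\cdot|$ is the Euclidean or Frobenius norm, and $\mathcal B$ is the Bures distance (Bhatia, Jain and Lim, 2019). The pair $(X,Y)$ has *loss at most $\varepsilon$* if
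$$\mathcal W\big(\mathcal L(X_{i+1}\mid X_i\in I),\ \mathcal L(Y_{i+1}\mid Y_i\in I)\big)\le\varepsilon$$
for all $i<N$ and all cells $I$. At $i=0$ only the cell containing $0$ is used. This holds in particular when the summed CEGEN objective is at most $\varepsilon^2$.

**Evaluation.** Fix $\tau\in(0,T)$ and $R>0$. Let $\mathcal E_b(\varepsilon)$ be the supremum of $|b_X-b_Y|(t_i,z)$ over $\tau\le t_i<T$, $|z|\le R$, and all admissible pairs with loss at most $\varepsilon$. Define $\mathcal E_\sigma(\varepsilon)$ in the same way.

## 4 Resolution of the Conditional Loss

### 4.1 What a cell hides

This subsection is heuristic. Let $p_i,q_i$ be the densities of $X_i,Y_i$. The conditional mean of the next state includes the mean position inside the cell. Matching it gives
$$b_Y-b_X\approx-\frac{\delta^2}{12h}\,\nabla\log\frac{q_i}{p_i}.$$
The ratio $q_i/p_i$ is itself produced by earlier errors. Earlier drift errors return multiplied by roughly $\delta^2/h$, so they contract when $\delta\ll\sqrt h$.

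What remains is an oscillation of $a_Y$, of amplitude $\delta$, with zero average on each cell. If its envelope varies on a scale $\ell\ge\sqrt h$, it changes $\nabla\log q_i$ by $\delta^2/\ell^2$. This hides a drift error $\delta^4/(h\ell^2)$. A Lipschitz drift can follow that profile only if $\ell^3\gtrsim\delta^4/h$. The two constraints on $\ell$ produce the minimum in the rate.

### 4.2 Theoretical guarantee

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both inequalities hold. Unless stated otherwise, constants depend only on $d,K,T,\tau,R$.

**Theorem 4.1.** *The following hold for all sufficiently small $h,\delta$ and all $\varepsilon\ge0$.*

*(i) If $\delta\le\sqrt h/L^3$, then*
$$\mathcal E_b(\varepsilon)\asymp\min\{1,\rho\},\qquad \rho:=\frac\varepsilon h+\delta+\min\Big\{\frac{\delta^4}{h^2},\Big(\frac{\delta^4}{h}\Big)^{1/3}\Big\}.$$
*Moreover, every admissible pair with loss at most $\varepsilon$ satisfies $\mathbb E|b_X-b_Y|(t_i,Y_i)\lesssim\rho/t_i$ for $1\le i<N$.*

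*(ii) If $\delta\le\sqrt h$, then*
$$\mathcal E_\sigma(\varepsilon)\asymp\min\Big\{1,\frac{\varepsilon}{\sqrt h}+\delta\Big\},\qquad \mathcal E_b(\varepsilon)\lesssim\frac\varepsilon h+\frac{\delta}{\sqrt h}.$$

*(iii) One always has $\mathcal E_b(\varepsilon)\ge\min\{1,\varepsilon/h\}$. For each $r_0>0$ there is $c>0$ such that $\mathcal E_b(0)\ge c$ whenever $r_0\sqrt h\le\delta\le c$.*

By (ii) and (iii), as $h,\delta\to0$ we have $\mathcal E_b(\varepsilon)\to0$ **if and only if** $\varepsilon=o(h)$ and $\delta=o(\sqrt h)$. At zero loss the theorem reads as follows.

| Cell size | Order of $\mathcal E_b(0)$ |
|---|---|
| $\delta\le h^{2/3}$ | $\delta$ |
| $h^{2/3}\le\delta\le h^{5/8}$ | $\delta^4/h^2$ |
| $h^{5/8}\le\delta\le\sqrt h/L^3$ | $\delta^{4/3}/h^{1/3}$ |
| $\delta\gtrsim\sqrt h$ | $1$ |

Unlike the earlier proposition, the theorem assumes bounded, uniformly elliptic coefficients, and its pointwise bounds are local. Part (i) also uses the loss at earlier dates. Some additional hypothesis is unavoidable: Appendix A.1 shows that the earlier volatility inequality fails under its stated one-date assumptions. The upper bounds are proved in Appendix A.4 and the lower bounds in Appendix A.5.

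## Conclusion

The conditional loss recovers the drift to the resolution of the partition for cells as large as $h^{2/3}$, and it stays consistent exactly up to the scale $\sqrt h$. In the logarithmic window $\sqrt h/L^3<\delta\ll\sqrt h$ we prove consistency but do not determine the exact drift rate. Our results concern the population loss, so sampling and optimization errors remain to be studied.

## Broader impact

A generator can have zero conditional loss and a wrong drift when its cells are as wide as a typical increment. Users who base decisions on such simulations should check the ratio $\delta/\sqrt h$ along with the training loss.

## Appendix A. Material of Section 4

Throughout,
$$r=\delta/\sqrt h,\qquad u_j=q_j-p_j,\qquad \beta=b_Y-b_X,\qquad \alpha=a_Y-a_X.$$
On a cell $I$ we write $v=x-c_I$ and $f(I)=\int_If$. The symbols $E_p,E_q$ denote expectation under $p_j,q_j$ conditioned on $I$. The date is omitted when it is clear.

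### A.1 Counterexample

The earlier proposition asserts, for $d=1$, that a loss of at most $\varepsilon$ at one date gives $|\sigma_X-\sigma_Y|\le\varepsilon/\sqrt h+2K\delta$ at that date. Its proof omits the variance of the current state inside the cell.

Fix $h$ and $\delta=2$. Choose the first step so that $X_1\sim\mathcal N(0,V)$ and $Y_1\sim\mathcal N(V,V)$. On an interval of length $2$ centred at $c\in\mathbb R$, the offset $v$ has density proportional to $e^{-v^2/2V-cv/V}$ for $X$, and to $e^v$ times this for $Y$. The corresponding means $m_X(c),m_Y(c)$ and variances $w_X(c),w_Y(c)\le1$ are $O(1/V)$-Lipschitz in $c$.

At date $t_1$ put $b_X=-m_X/h$ and $a_X=(4-w_X)/h$, and likewise for $Y$. On each cell, both next states have mean $c_I+O(1/V)$ and variance $4+O(1/V)$. Thus $\varepsilon$ and the Lipschitz constants of $b,a,\sigma$ are all $O(1/V)$. Yet, as $V\to\infty$,
$$w_X(0)\to\tfrac13,\qquad w_Y(0)\to1-(\sinh1)^{-2}\ne\tfrac13.$$
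So the asserted inequality fails for large $V$.

### A.2 Gaussian estimates

Let $\gamma_\Sigma$ be the centred Gaussian density with covariance $\Sigma$. Write $\gamma_s=\gamma_{s\mathrm{Id}}$, with $\gamma_0$ the Dirac mass. The symbol $g_s$ denotes $\gamma_{Cs}$, where $C$ may increase from line to line. If $\Sigma\asymp s\,\mathrm{Id}$, then
$$|\nabla^n\gamma_\Sigma(x)|\lesssim s^{-n/2}(1+|x|/\sqrt s)^n\gamma_\Sigma(x)\lesssim s^{-n/2}g_s(x).$$
Shifts of size $O(\sqrt s)$ are absorbed in $g_s$.

Theorem 2.1 of Lemaire and Menozzi (2010) applies to Euler schemes with bounded drift and a bounded, uniformly elliptic matrix $a$ that is Hölder in space uniformly in time. It gives, uniformly in $N$ and $1\le i\le N$,
$$t_i^{-d/2}e^{-C|z|^2/t_i}\lesssim p_i(z),\,q_i(z)\lesssim g_{t_i}(z). \tag{2}$$

**Frozen coefficients.** Fix $i\ge1$, $z\in\mathbb R^d$, $\ell\in[0,1]$ and $k\le2$. For $j\le i$ set
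$$s_j=\ell^2+t_i-t_j,\qquad \Sigma_j=\ell^2\mathrm{Id}+h\sum_{l=j}^{i-1}a_X(t_l,z),\qquad \Phi_j^k=\nabla^k(\gamma_{\Sigma_j}*p_j)(z).$$
The matrix $\Sigma_j$ is held fixed when differentiating. For $j<i$ set
$$\varphi_j(y)=\nabla^k\gamma_{\Sigma_j}(z-y),\qquad H_j^X(y)=\nabla^k\gamma_{\Sigma_{j+1}+ha_X(t_j,y)}\big(z-y-hb_X(t_j,y)\big).$$
Define $H^Y_j$ using $b_Y,a_Y$ and the same $\Sigma_{j+1}$. Then $\Phi^k_j=\int\varphi_j\,dp_j$ and $\Phi^k_{j+1}=\int H_j^X\,dp_j$.

Put $\Sigma^\theta=\Sigma_j+\theta h(a_X(y)-a_X(z))\asymp s_j\mathrm{Id}$. The heat equation gives
$$H_j^X-\varphi_j=h\int_0^1\Big[\tfrac12(a_X(y)-a_X(z)):\nabla^{k+2}\gamma_{\Sigma^\theta}-b_X(y)\cdot\nabla^{k+1}\gamma_{\Sigma^\theta}\Big]\big(z-y-\theta hb_X(y)\big)\,d\theta. \tag{3}$$
Since $a_X$ is Lipschitz,
$$|H_j^X-\varphi_j|(y)\lesssim h\,s_j^{-(k+1)/2}g_{s_j}(z-y). \tag{4}$$

**Lemma A.1.** *For $i\ge1$,*
$$|\nabla p_i|\lesssim Lt_i^{-1/2}g_{t_i},\qquad |\nabla^2p_i|\lesssim(t_i^{-1}+h^{-1/2})g_{t_i}.$$
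*For each fixed $A$ and small $h$, we have $|\nabla\log p_i(z)|\le C_AM_i$ on $|z|\le A\sqrt{t_iL}$, where $M_i=L^3/\sqrt{t_i}$. The same bounds hold for $q_i$.*

*Proof.* Take $\ell=0$. The first two bounds follow by summing (4) over $j$ and using (2).

For the last bound, (2) gives $p_i(z)\ge h^P$ for some $P=P(A)$. Choose $A'$ so large that the right side of (4) is $O(h^{P+1})$ when $|y-z|>A'\sqrt{s_jL}$. For the remaining $y$, the $\theta$-derivative of $\log\gamma_{\Sigma^\theta}(z-y-\theta hb_X)$ is $O(hL^{3/2}/\sqrt{s_j})=O(1)$. This Gaussian is therefore comparable to $\gamma_{\Sigma_j}(z-y)$, and (3) yields
$$|\Phi_{j+1}^k-\Phi_j^k|\lesssim h\,s_j^{-(k+1)/2}L^{(k+3)/2}\,(\Phi_j^0+h^P),\qquad k=0,1.$$

Let $n$ be the least index with $s_n\le L^{-3}$. For $k=0$, the prefactors with $n\le j<i$ are uniformly small and have bounded sum. Backward iteration from $\Phi_i^0=p_i(z)$ gives $\Phi^0_j+h^P\lesssim p_i(z)$ for these $j$.

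The same truncation gives $|\Phi_n^1|\lesssim\sqrt{L/s_n}\,p_i(z)$, and $s_n\gtrsim\min(t_i,L^{-3})$. The increments for $k=1$ sum to $O(L^3p_i(z))$. Since $\Phi_i^1=\nabla p_i(z)$, the bound follows. ∎

**Lemma A.2.** *Let $r\le L^{-3}$, $n\le4$, $\Sigma\ge(h/K)\mathrm{Id}$, $s'\ge h/K$ and $\Sigma'=\Sigma+s'\mathrm{Id}$. Then*
$$\Big|\delta^d\sum_I\nabla^n\gamma_\Sigma(z-c_I)\,\gamma_{s'}(c_I-y)-\nabla^n\gamma_{\Sigma'}(z-y)\Big|\lesssim\delta h^{10}\gamma_{2\Sigma'}(z-y).$$

*Proof.* The Fourier transform of $c\mapsto\gamma_\Sigma(z-c)\gamma_{s'}(c-y)$ is $\gamma_{\Sigma'}(z-y)e^{-\mathrm i\xi\cdot m-\xi\cdot S\xi/2}$, where
$$m=y+s'\Sigma'^{-1}(z-y),\qquad S=(\Sigma^{-1}+\mathrm{Id}/s')^{-1}\ge \frac{h}{2K}\mathrm{Id}.$$
Its $n$-th derivative in $z$ is bounded by $C(h^{-1/2}+|\xi|)^ne^{-h|\xi|^2/4K}\gamma_{2\Sigma'}(z-y)$. Apply Poisson summation. The nonzero frequencies in $(2\pi/\delta)\mathbb Z^d$ contribute a factor $O(h^{-2}e^{-c/r^2})=O(\delta h^{10})$. ∎

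For $j\ge1$, ellipticity shows that $p_j$ and $q_j$ are convolutions of $\gamma_{h/K}$ with probability measures. Integrate Lemma A.2 against these measures. For bounded $\omega$ on $Q$ and $\Sigma\asymp s\,\mathrm{Id}$ as in the lemma, we get
$$\sum_I\nabla^n\gamma_\Sigma(z-c_I)\int_I\omega(v)u_j=\frac1{\delta^{d}}\int_Q\omega(v)(\nabla^n\gamma_\Sigma*u_j)(z+v)\,dv+O\big(\delta h^{10}\|\omega\|_\infty\,g_s*g_{t_j}(z)\big). \tag{5}$$

### A.3 The loss on one cell

Let $\chi(v)=v\otimes v-\delta^2\mathrm{Id}/12$. This function is even and has zero integral over $Q$. Let $D$ be the sum of the total variation distances from the two conditional laws on $I$ to the uniform law. Then $|E_pv|\lesssim\delta D$ and $|E_p\chi|\lesssim\delta^2D$, and likewise for $q$.

**Lemma A.3.** *Suppose $\delta\le\sqrt h$ and the loss is at most $\varepsilon$. For $1\le j<N$ and $y\in I$,*
$$\beta(y)=-\frac{E_qv-E_pv}{h}+O\Big(\frac\varepsilon h+\delta\Big), \tag{6}$$
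$$E_q\alpha=-\frac{E_q\chi-E_p\chi}{h}+O\Big(\frac\varepsilon{\sqrt h}+\delta^2+\delta D+r^2D^2\Big). \tag{7}$$
*In particular $|\alpha(y)|\lesssim\varepsilon/\sqrt h+\delta+r^2D$. At date $0$, we have $|\beta(0)|\le\varepsilon/h$ and $|\alpha(0)|\lesssim\varepsilon/\sqrt h$.*

*Proof.* The conditional mean of $X_{j+1}$ is $c_I+E_pv+hE_pb_X$, and similarly for $Y$. This gives (6). The conditional covariance is
$$\mathrm{Cov}_p(v+hb_X)+hE_pa_X=\tfrac{\delta^2}{12}\mathrm{Id}+E_p\chi-(E_pv)^{\otimes2}+hE_pa_X+O(h\delta^2).$$
Both covariances are $O(h)$. By (1), $|S-S'|\le(|S^{1/2}|+|S'^{1/2}|)\mathcal B(S,S')$, so they differ by $O(\varepsilon\sqrt h)$. Finally $|E_pa_X-E_qa_X|\lesssim\delta D$, which gives (7). At date $0$ the two laws are $\mathcal N(hb(0),ha(0))$, and the same inequalities apply directly. ∎

### A.4 Proof of Theorem 4.1: upper bounds

**Part (ii).** For $t_j\ge\tau$ and $|y|\le R+2$, (2) and Lemma A.1 give $p\asymp1$, $|\nabla p|\lesssim L$ and $|\nabla^2p|\lesssim h^{-1/2}$. The same holds for $q$. Taylor expansion on a cell then gives, for $y\in I$,
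$$D\lesssim\delta L,\qquad |E_p\chi|\lesssim\delta^4h^{-1/2},\qquad E_pv=\tfrac{\delta^2}{12}\nabla\log p(y)+O(\delta^3h^{-1/2}).$$
By (7), $|\alpha|\lesssim\varepsilon/\sqrt h+\delta$. Uniform ellipticity gives $|\sigma_X-\sigma_Y|\asymp|\alpha|$, which proves the volatility bound.

By (6),
$$\beta=-\tfrac{r^2}{12}\nabla\log(q/p)+O(\varepsilon/h+\delta+r^3).$$
Average this over the ball of radius $r$ around $z$. Since $\log(q/p)$ is bounded, the divergence theorem bounds the average of its gradient by $C/r$. Since $\beta$ is Lipschitz, we obtain $|\beta(z)|\lesssim\varepsilon/h+r$.

**Part (i).** We may assume $\varepsilon\le h$, since $|\beta|\le2K$. For $1\le j<N$ define
$$\|f\|_j=\|f\|_{L^1}+t_j^{d/2}\|f\|_{L^\infty},\qquad U_j=\|u_j\|_j,\qquad B=\max_j t_j\|\beta(t_j,\cdot)\,q_j\|_j.$$
By (2), both upper bounds in (i) follow from $B\lesssim\rho$.

We will use that $\|g_{s_j}*f\|_i\lesssim\|f\|_j$ for $1\le j<i$. For the supremum norm, use $\|f\|_{L^\infty}$ when $t_j\ge t_i/2$ and $\|f\|_{L^1}$ otherwise.

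*Step 1: the volatility error.* By (2), we can fix $A$ so that $p_j+q_j\lesssim h^{10}g_{t_j}$ outside the ball $\Omega_j=\{|y|\le A\sqrt{t_jL}\}$. Put
$$F_j=|\beta|q_j+\Big(1+\frac{r^2}{\sqrt{t_j}}\Big)|u_j|+\frac{\rho}{t_j}g_{t_j}.$$
We claim that
$$|\alpha|q_j\lesssim\Big(\frac\varepsilon{\sqrt h}+\frac\delta{\sqrt{t_j}}\Big)g_{t_j},\qquad \Big(|\alpha|+\frac{|\alpha|^2}{\sqrt h}\Big)q_j\lesssim F_j, \tag{8}$$
$$\int_I\alpha q_j=-\frac1h\int_I\chi u_j+O\Big(\sqrt h\int_IF_j\Big). \tag{9}$$
We use Lemma A.3 and the identity
$$q(I)(E_q\omega-E_p\omega)=\int_I\omega u-u(I)E_p\omega. \tag{10}$$

If $I$ meets $\Omega_j$, Lemma A.1 gives $D\lesssim\delta M_j\le1$. Also $rM_j\le t_j^{-1/2}$. Hence
$$r^2D\lesssim\frac{r\delta}{\sqrt{t_j}}=\frac{\sqrt h\,r^2}{\sqrt{t_j}},\qquad \delta^2+\delta D+r^2D^2\lesssim\frac{\sqrt h\,\delta}{t_j},$$
which proves (8) and (9) on such cells. On the other cells, $|\alpha|$, $|E_p\chi|/h$ and the remainder in (7) are all $O((\varepsilon+\delta)/\sqrt h)$. The factor $h^{10}$ in the densities then gives both claims.

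*Step 2: propagation to the densities.* Let $k\in\{0,1\}$ and $\Psi_j=\nabla^k(\gamma_{\Sigma_j}*u_j)(z)$. Then $\Psi_0=0$, $\Psi_i=\nabla^k(\gamma_{\ell^2}*u_i)(z)$, and
$$\Psi_{j+1}-\Psi_j=\int(H_j^X-\varphi_j)\,u_j+\int(H_j^Y-H_j^X)\,q_j.$$
For $j=0$, Lemma A.3 bounds this by $C\varepsilon s_0^{-(k+1)/2}g_{s_0}(z)$. For $j\ge1$, write $s=s_j\ge h$. We show that
$$|\Psi_{j+1}-\Psi_j|\lesssim h\mathcal R_j,\qquad \mathcal R_j:=s^{-\frac{k+1}2}\,g_s*F_j(z)+\frac{\delta^2}{\sqrt{t_j}}\,s^{-\frac{k+3}2}\,g_s*g_{t_j}(z).$$

The first integral is handled by (4). For the second, interpolate first the drift and then the covariance, as in (3). The Gaussian derivative multiplying $h\alpha/2$ differs from $\nabla^2\varphi_j(y)$ by at most
$$Ch\big(s^{-(k+3)/2}+|\alpha|s^{-(k+4)/2}\big)g_s(z-y).$$
Since $s\ge h$, this gives
$$H_j^Y-H_j^X=\tfrac h2\,\alpha:\nabla^2\varphi_j+O\Big(hs^{-\frac{k+1}2}g_s(z-y)\big(|\beta|+|\alpha|+|\alpha|^2/\sqrt h\big)\Big).$$
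By (8), it remains to prove $|\int q_j\,\alpha:\nabla^2\varphi_j|\lesssim\mathcal R_j$.

Replace $\nabla^2\varphi_j$ on each cell by its value at the centre. The cost is $O(\delta s^{-(k+3)/2}g_s*(|\alpha|q_j))$. This is $O(\mathcal R_j)$ by (8), because $\delta\varepsilon/(s\sqrt h)\le\varepsilon/h$. Next apply (9), and then (5). Up to a further $O(\mathcal R_j)$, we are left with
$$-\frac1{h\delta^{d}}\int_Q\chi(v):(\nabla^{k+2}\gamma_{\Sigma_j}*u_j)(z+v)\,dv.$$
The function $\chi$ annihilates affine functions on $Q$. Expand to second order in $v$ and put one derivative on $u_j$. The term is then bounded by
$$C\frac{\delta^4}{h}\,s^{-(k+3)/2}\,g_s*|\nabla u_j|(z).$$
By Lemma A.1 and $r^2L\le1$, this is $O(\mathcal R_j)$.

*Step 3: summation.* Splitting the sums at $t_j=t_i/2$ gives
$$\sum_{j=1}^{i-1}\frac{h\,s_j^{-(k+1)/2}}{t_j}\lesssim\frac{L}{t_i^{(k+1)/2}},\qquad \sum_{j=1}^{i-1}\frac{h\,s_j^{-(k+3)/2}}{\sqrt{t_j}}\lesssim\frac{(h+\ell^2)^{-(k+1)/2}}{\sqrt{t_i}}.$$
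Step 2 therefore yields
$$\|\nabla^k(\gamma_{\ell^2}*u_i)\|_i\lesssim\frac{L(B+\rho)}{t_i^{(k+1)/2}}+\frac{\delta^2}{(h+\ell^2)^{(k+1)/2}\sqrt{t_i}}+\sum_{j=1}^{i-1}hs_j^{-\frac{k+1}2}\Big(1+\frac{r^2}{\sqrt{t_j}}\Big)U_j. \tag{11}$$

Take $k=\ell=0$, and put $U=\max_je^{-\mu t_j}\sqrt{t_j}\,U_j$. The same splitting gives $\sqrt{t_i}\sum_jh(s_jt_j)^{-1/2}e^{-\mu s_j}\lesssim\mu^{-1/2}$. Hence
$$U\lesssim L(B+\rho)+(\mu^{-1/2}+r^2L)U.$$
For a large constant $\mu$ and small $h$, the last term is absorbed. Inserting the result into (11) with $k=1$, we obtain
$$U_i\lesssim\frac{L(B+\rho)}{\sqrt{t_i}},\qquad \|\nabla(\gamma_{\ell^2}*u_i)\|_i\lesssim\frac{L^2(B+\rho)}{t_i}+\frac{\delta^2}{(h+\ell^2)\sqrt{t_i}}. \tag{12}$$

*Step 4: return to the drift.* Set $G=(\varepsilon/h+\delta)g_{t_i}+r^2M_i|u_i|$. Combine (6) and (10), treating the two kinds of cells as in Step 1. For $y\in I$,
$$q_i(I)\beta(y)=-\frac1h\int_Iv\,u_i+O\Big(\int_IG\Big). \tag{13}$$
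Outside $\Omega_i$, (6) directly gives $|\beta|q_i\lesssim G$.

Let $\ell_*=(\delta^4/h)^{1/3}$ and $\ell_i=\ell_*(t_i/T)^{1/4}$. Choose $\ell=0$ if $\ell_i\le\sqrt h$, and $\ell=\ell_i$ otherwise. We claim that
$$\|\beta q_i\|_i\lesssim\ell+\delta+\|G\|_i+r^2\|\nabla(\gamma_{\ell^2}*u_i)\|_i. \tag{14}$$

Suppose $\ell=0$. On cells meeting $\Omega_i$, Lemma A.1 gives $q_i\lesssim\delta^{-d}q_i(I)$. The Poincaré inequality gives $|\int_Ivu_i|\lesssim\delta^2\int_I|\nabla u_i|$. Thus (13) implies (14).

Suppose $\ell=\ell_i$. Then $\delta\le\ell\lesssim\sqrt{t_i}$ and $\ell M_i\lesssim h^{1/12}L^3\lesssim1$. For $z\in\Omega_i$, Lemma A.1 shows that $q_i\asymp q_i(z)$ within distance $O(\ell)$ of $z$. Hence
$$\sum_I\gamma_{\ell^2}(z-c_I)\,q_i(I)\gtrsim q_i(z).$$
Multiply (13), taken at $y=c_I$, by $\gamma_{\ell^2}(z-c_I)$ and sum over cells. Replacing $\beta(c_I)$ by $\beta(z)$ costs $O(\ell\,g_{\ell^2}*q_i(z))$. By (5), up to an error of norm $O(\delta)$, the main term is
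$$-\frac1{h\delta^d}\int_Qv\,(\gamma_{\ell^2}*u_i)(z+v)\,dv.$$
Since $\int_Qv\,dv=0$, its norm is $O(r^2\|\nabla(\gamma_{\ell^2}*u_i)\|_i)$. This proves (14).

In both cases $h+\ell^2\ge\max(h,\ell_i^2)$, so
$$\frac{r^2\delta^2}{(h+\ell^2)\sqrt{t_i}}\lesssim\frac{\min\{\delta^4/h^2,\ell_*\}}{t_i}.$$
If $\ell>0$, then $\ell_*>\sqrt h$, so $\ell\le\ell_*\le\delta^4/h^2$ and thus $\ell\le\rho$. Combining (12) and (14) now gives
$$B\lesssim\rho+r^2L^4(B+\rho).$$
Since $B$ is finite and $r^2L^4\le L^{-2}$, we conclude that $B\lesssim\rho$. ∎

### A.5 Proof of Theorem 4.1: lower bounds

It suffices to treat $d=1$, because appending independent Brownian coordinates to both processes leaves the loss unchanged. Take $b_X=0$ and $a_X=1$, so that $p_j=\gamma_{t_j}$. The generator has the same coefficients except at some final dates, all in $[T/2,T)$. Write $\langle x\rangle=1+|x|$.

For a function $\psi$ and a small constant $\kappa>0$, define
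$$\Gamma(x)=\kappa\,\delta\,\psi(c_I)\sin\big(2\pi(x-c_I)/\delta\big),\qquad x\in I.$$
This function is continuous and has zero integral over each cell. Adding $\Gamma/q_j$ to $a_Y(t_j,\cdot)$ therefore does not change the loss at date $t_j$.

**Lemma A.4.** *Let $p=\gamma_t$ with $T/2\le t\le T$, and let $q$ be a density with $p/2\le q\le2p$. Let $b_0$ be locally Lipschitz, and put*
$$m_I=\frac{E_pv-E_qv}{h},\qquad w_I=\frac{\mathrm{Var}_pv-\mathrm{Var}_qv}{h},\qquad \Lambda_I=\mathrm{Lip}(b_0|_I)+\frac{|b_0(c_I)-m_I|}{\delta}.$$
*Assume $\langle c_I\rangle\Lambda_I\le1$ for all $I$. Then there are continuous functions $b,e$ with $E_qb=m_I$ and, on each $I$,*
$$|b-b_0|/\delta+|b'|\lesssim\langle c_I\rangle\Lambda_I,\qquad |e|+\delta|e'|\lesssim\langle c_I\rangle^2\big(|w_I|+\delta^2\Lambda_I\big).$$
*If $1+e>0$, a step from $q$ with coefficients $(b,1+e)$ has zero loss on every cell against a Brownian step from $p$.*

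*Proof.* Let $\zeta_I(x)=\mathrm{dist}(x,\mathbb R\setminus I)$. The conditional density on $I$ is comparable to a normalized multiple of $e^{-c_Iv/t}$, so $E_q\zeta_I\gtrsim\delta/\langle c_I\rangle$.

Add to $b_0$ the multiple of each $\zeta_I$ that makes $E_qb=m_I$. This matches the means and gives the bounds on $b$. Moreover,
$$\mathrm{Var}_q(v+hb)=\mathrm{Var}_qv+O(h\delta^2\langle c_I\rangle\Lambda_I).$$
Matching the variances thus prescribes a value $E_qe=w_I+O(\delta^2\langle c_I\rangle\Lambda_I)$. On $I$, take for $e$ the corresponding multiple of $\zeta_I$. ∎

**The terms $\varepsilon/h$, $\varepsilon/\sqrt h$ and $\delta$.** Modify only the date $t_{N-1}$, where $q=p$. The choice $b_Y=\min(1,\varepsilon/h)$ has loss at most $\varepsilon$, and so does the choice $a_Y=1+\min(1,\varepsilon/\sqrt h)$.

Now let $\psi(c_I)$ be $1$ for the cell containing $0$, and $0$ for all other cells. Then $a_Y=1+\Gamma/p$ has zero loss and a volatility error of order $\delta$. Lemma A.4 with $b_0=\Gamma/p$ returns $b=b_0$, with zero loss and a drift error of order $\delta$. All these coefficients are admissible for small $\kappa$.

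**The third term in (i).** Here $r\le L^{-3}$. Set
$$\ell^2=h\lceil\ell_*^2/h\rceil,\qquad \lambda=\frac{\delta^4}{h\ell^3}\le1,\qquad n=N-1-\frac{\ell^2}{h},\qquad \psi(x)=e^{-x^2/2\ell^2}.$$
Then $\ell\ge\sqrt h$, $\ell^3/h\lesssim\sqrt h+r^4=o(1)$, and $\lambda\ell\asymp\min\{\delta^4/h^2,\ell_*\}$. We construct a generator with zero loss and drift error at least $c\lambda\ell$, by modifying the dates $t_n,\dots,t_{N-1}$.

For integer or half-integer $j\in[n,N]$, put
$$W_j(x)=\exp\Big(-\frac{x^2}{8(\ell^2+(j-n)h)}\Big).$$
We have $W_j/W_{j+1/2}\le e^{-chx^2/\ell^4}$, with $h/\ell^4\ge1$. A shift by at most $\delta$ changes $W_j/p_j$ by a factor at most $Ce^{C\sqrt h|x|/\ell^2}$. Hence, for each fixed $P$,
$$\sup_{|y-x|\le2\delta}\langle y\rangle^P\frac{W_j(y)}{p_j(y)}\lesssim\frac{W_{j+1/2}(x)}{p_j(x)}\lesssim1. \tag{15}$$

We prove by induction on $j=n,\dots,N-1$ that
$$|u_j^{(k)}|\le\eta\,\delta^2\ell^{-k-1}W_j,\qquad k=0,1,2, \tag{16}$$
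where $\eta=C_*\kappa\le1$ and $C_*\ge1$ is fixed below. Implicit constants do not depend on $\eta$ or $\kappa$. The induction starts from $u_n=0$.

*Step 1: the coefficients at date $t_j$.* Assume (16). Then $p_j/2\le q_j\le2p_j$, and $f=\log(q_j/p_j)$ satisfies
$$|f^{(k)}|\lesssim\eta\delta^2\ell^{-k-1}\langle x\rangle^kW_j/p_j,\qquad k=1,2.$$
In particular $|f'|\lesssim1$.

Define $m(c),w(c)$ like $m_I,w_I$, for the interval of length $\delta$ with arbitrary centre $c$. Let $E_\theta$ denote the law on this interval with density proportional to $p_je^{\theta f}$. Differentiating in $\theta$ and in $c$ gives
$$m=-\frac1h\int_0^1\mathrm{Cov}_\theta(v,f)\,d\theta,\qquad w=-\frac1h\int_0^1\mathrm{Cov}_\theta\big((v-E_\theta v)^2,f\big)\,d\theta,$$
$$m'=-\frac w{t_j}-\frac1h\mathrm{Cov}_q(v,f').$$
Each of these laws is within $O(\delta\langle c\rangle)$ of uniform in total variation. Its third central moment is therefore $O(\delta^4\langle c\rangle)$. Taylor expansion of $f$ gives, with suprema over the interval,
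$$|m|\lesssim r^2\sup|f'|,\qquad |m'|+|w|/\delta^2\lesssim r^2\sup\big(|f''|+\langle c\rangle|f'|\big).$$

Apply Lemma A.4 with $b_0=m$. By (15), and since $r^2\delta^2/\ell^3=\lambda$,
$$\frac{|b|}{\ell}+|b'|+\frac{|e|}{\delta^2}+\frac{|e'|}{\delta}\lesssim\frac{\eta\lambda\,W_{j+1/2}}{\langle x\rangle\,p_j},\qquad \frac{|\Gamma|}\delta+|\Gamma'|\lesssim\frac{\kappa\,W_{j+1/2}}{\langle x\rangle}. \tag{17}$$
Set $b_Y=b$ and $a_Y=1+e+\Gamma/q_j$. The loss at this date is exactly zero. Since $|q_j'/q_j|\lesssim\langle x\rangle$, these coefficients are admissible and satisfy $|a_Y-1|\le1/2$ when $\eta$ is small.

*Step 2: the density at date $t_i$.* Suppose the coefficients have been defined for $n\le j<i$. With $s=t_i-t_j\in[h,\ell^2]$, telescoping gives
$$u_i^{(k)}(z)=\sum_{j=n}^{i-1}\int q_j(y)\Big[\gamma^{(k)}_{s+h(a_Y(y)-1)}\big(z-y-hb_Y(y)\big)-\gamma_s^{(k)}(z-y)\Big]dy.$$
Note that $\gamma_{2s}*W_{j+1/2}\le W_i$ and $\lambda\ell\sqrt s\le\delta$. By Taylor's formula and (17), the $j$-th term equals
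$$\tfrac h2\gamma_s^{(k+2)}*\Gamma+\tfrac h2\gamma_s^{(k+2)}*(q_je)-h\gamma_s^{(k)}*(q_jb)'+O\big(\eta h^2\delta^2s^{-2-k/2}W_i\big).$$
The sums over $j$ of the last three terms are bounded by $C\eta W_i$ times, respectively,
$$\lambda\delta^2Lh^{-k/2},\qquad \lambda L\ell^{2-k},\qquad \delta^2h^{-k/2}.$$
After division by $\delta^2\ell^{-k-1}$, these are at most $Lr^4$, $Lr^2$ and $\ell^3/h$. All three tend to zero.

For the first term, apply Lemma A.2 with $\psi=\sqrt{2\pi}\,\ell\,\gamma_{\ell^2}$:
$$\gamma_s^{(k+2)}*\Gamma(z)=\sqrt{2\pi}\,\kappa\delta\ell\int_{-1/2}^{1/2}\sin(2\pi y)\,\gamma^{(k+2)}_{s+\ell^2}(z-\delta y)\,dy+O(\kappa\delta^2h^{10}W_i).$$
Expand in $\delta y$, using $\delta/\ell\le r$ and $\int_{-1/2}^{1/2}y\sin(2\pi y)\,dy=1/(2\pi)$. We obtain
$$u_i^{(k)}=-\frac{\kappa\delta^2\ell}{2\sqrt{2\pi}}\sum_{j=n}^{i-1}h\,\gamma^{(k+3)}_{t_i-t_j+\ell^2}+o(1)\,\eta\delta^2\ell^{-k-1}W_i, \tag{18}$$
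where $o(1)$ is uniform as $h\to0$.

The main term is bounded by $C_0\kappa\delta^2\ell^{-k-1}W_i$ for an absolute constant $C_0\ge1$. Choose $C_*=2C_0$, then $\kappa$ small, then $h$ small. This proves (16) at date $t_i$ and closes the induction.

*Step 3: the drift error.* Take $i=N-1$ and $k=1$ in (18), so that the sum covers a time interval of length $\ell^2$. Since $x^4-6x^2+3\ge3/2$ for $|x|\le1/2$, we have $\gamma^{(4)}_{s+\ell^2}(z)\gtrsim\ell^{-5}$ for $|z|\le\ell/2$. On this interval, therefore,
$$f'(z)=\frac{u_i'(z)+z\,u_i(z)/t_i}{q_i(z)}\le-c\kappa\frac{\delta^2}{\ell^2}.$$
The cell $I$ containing $0$ lies in this interval. The covariance formula for $m$ gives
$$E_qb_Y=m_I\gtrsim\kappa\frac{\delta^4}{h\ell^2}=\kappa\lambda\ell.$$
Since $b_X=0$, this completes the proof of (i).

**Part (iii).** Constants may now depend on $r_0$, and $\sqrt h\lesssim\delta$. Take $\psi$ smooth, supported in $[-2,2]$, and equal to $1$ on $[-1,1]$. At date $t_{N-2}$ set $b_Y=0$ and $a_Y=1+\Gamma/p_{N-2}$. For small $\kappa$ this is admissible, and its loss is zero.

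Write $u,p,q$ for the quantities at date $t_{N-1}$. Then $|u|\lesssim\gamma_{2h}*|\Gamma|$. Hence $p/2\le q\le2p$ everywhere, and $|u(z)|\lesssim\kappa h\langle z\rangle^{-3}p(z)$ for $|z|\ge3$.

Fix a cell $I$. Put $f_k=v^k\mathbf 1_I$ for $k=0,1,2$, and $d_I(y)=\mathrm{dist}(y,\partial I)$. We have
$$\int f_ku=\int p_{N-2}(y)\big[(\gamma_{ha_Y(y)}*f_k)(y)-(\gamma_h*f_k)(y)\big]dy.$$
The kernel $\gamma_s^{(4)}$ annihilates quadratic polynomials, so $|\gamma_s^{(4)}*f_k|\lesssim\delta^kh^{-2}e^{-cd_I^2/h}$ for $s\asymp h$. Also $|\Gamma|\lesssim\kappa d_I$. Taylor's formula in the variance gives
$$\int f_ku=\frac h2\int\Gamma\,(\gamma_h''*f_k)+O(\kappa\delta^kh^{3/2}).$$

Let $\Gamma^I$ be the $\delta$-periodic extension of $\Gamma|_I$. The difference $\Gamma-\Gamma^I$ vanishes on $I$. Outside $I$,
$$|\Gamma-\Gamma^I|\lesssim\kappa d_I(\delta+d_I),\qquad |\gamma_h''*f_k|\lesssim\delta^kh^{-1}e^{-cd_I^2/h}.$$
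Replacing $\Gamma$ by $\Gamma^I$ thus costs $O(\kappa\delta^{k+1}h)$. Moreover $\gamma_h''*\Gamma^I=-(2\pi/\delta)^2e^{-2\pi^2/r^2}\Gamma^I$. Use this computation when $|c_I|\le4$, and the tail bound on $u$ otherwise. For every cell,
$$\int_Iv^ku=-\mathbf 1_{\{k=1\}}\,\pi\kappa h\delta\,e^{-2\pi^2/r^2}\psi(c_I)+O\big(\kappa\delta^kh\langle c_I\rangle^{-3}p(I)\big).$$

Set $b_0=\pi\kappa e^{-2\pi^2/r^2}\psi/p$. By (10),
$$m_I=b_0(c_I)+O(\kappa\delta\langle c_I\rangle^{-3}),\qquad w_I=O(\kappa\delta\langle c_I\rangle^{-3}).$$
For small $\kappa$, Lemma A.4 provides admissible coefficients at date $t_{N-1}$ with zero loss on every cell. They satisfy
$$b_Y(t_{N-1},0)\ge c\kappa e^{-2\pi^2/r_0^2}-C\kappa\delta.$$
For small $\delta$ the right side is bounded below by a positive constant, while $b_X=0$. ∎
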